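# Error Feedback with Random Compression: Linear Speedup and Tight Complexity of EF21

Claude

*Autonomous unpublished manuscript*

**Abstract.** EF21 is a standard error feedback method for distributed learning with compressed messages. When each worker sends a fraction $\alpha$ of the coordinates, the best general guarantee is $O(\kappa/\alpha)$ rounds per constant-factor reduction of the error, where $\kappa$ is the condition number. This bound saves no communication over gradient descent and does not improve with the number $n$ of workers. We determine the true order under independent random sparsification. With the best constant stepsize, unmodified EF21 needs $\Theta(1/\alpha+\kappa+\kappa/(\alpha n))$ rounds on smooth strongly convex problems and $\Theta(1/\alpha+\alpha\kappa+\kappa/(\alpha n))$ rounds on quadratic ones. Hence it can save a factor of order $\min\{n,\kappa\}$ in communication, and on quadratics compression can even reduce the number of rounds to $O(\sqrt\kappa)$. The first upper bound extends to regularizers, unequal compression ratios, random participation and randomly rotated Top-$K$. For nonconvex losses, we show that the known stationarity bound cannot be improved for any $n$.

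## I. Introduction

Large learning problems are commonly solved by many workers that hold the data and exchange gradients with a server. Uploading these gradients is often the dominant cost, so workers compress them. Error feedback [2] compensates for the resulting distortion. In its widely studied form EF21 [3], the server keeps an estimate of each worker's gradient, and the worker sends a compressed correction to it.

The theory of EF21 leaves a basic question unanswered. For a compressor with contraction parameter $\alpha$, the analysis in [3] gives $O((\kappa/\alpha)\log(1/\epsilon))$ rounds. Messages are $1/\alpha$ times shorter, but there are $1/\alpha$ times as many. Later work added regularizers and partial participation [4], improved the dependence on the local smoothness constants [5], and gave a tight analysis over the whole class of contractive compressors [6]. The product $\kappa/\alpha$ remains in these results. A saving was proved in [7] under a sparsity assumption on the features. The analysis in [8] exploits independence between compressors, but for EF21 with small $\alpha$ its stepsize is still proportional to $\alpha$, whatever $n$ is.

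Methods with unbiased gradient estimates are better understood. DIANA [9], [10] multiplies each new message by $1/\alpha$ in the model update and needs $O(1/\alpha+\kappa+\kappa/(\alpha n))$ rounds per constant-factor reduction. Accelerated variants are faster still [11]. To our knowledge, it has remained open whether EF21, whose estimate is strongly biased toward the past, benefits from many workers in this way. The closest positive result is for SAG [12], which also uses stale information but refreshes whole gradients. Under sparsification, the stored vector mixes coordinates of different ages and need not be a gradient at any point.

In this paper, we settle the question with a construction that has a parallel in the confederated learning method of Wang, Fang, Li, Yuan and Ling [1]. In their ADMM, primal variables refreshed with probability $\alpha$ are paired with dual variables updated in every round but damped by $\alpha$. Matching the two speeds makes the stale terms telescope. We use a similar pairing in the analysis alone. Each randomly refreshed memory of EF21 receives a companion that is updated in every round and damped by that worker's compression ratio. The companion defines a lower bound on the loss. Its differences from the true memories are driven by conditionally independent noises, which average out over the workers.

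The results for random sparsification are as follows. The first two rows count rounds per constant-factor reduction of the error.

| Losses | Earlier bound | This paper |
|---|---|---|
| Strongly convex | $O(\kappa/\alpha)$ | $\Theta(1/\alpha+\kappa+\kappa/(\alpha n))$ |
| Quadratic | $O(\kappa/\alpha)$ | $\Theta(1/\alpha+\alpha\kappa+\kappa/(\alpha n))$ |
| Nonconvex | Squared gradient $O(1/(\alpha T))$ after $T$ rounds | Tight for every $n$ |

We borrow three ideas. Averaging tangent planes is the device behind estimate sequences [13]. That memoryless staleness acts in expectation like heavy-ball momentum [14] was observed for asynchronous SGD in [15]. The polygonal cycles in one of our lower bounds are due to Goujaud, Taylor and Dieuleveut [16].

Section II collects standard facts, and Section III describes the problem. Section IV constructs the companion. The results are stated in Section V and proved in Sections VI–VIII and the appendices. Section IX concludes.

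## II. Preliminaries

### A. Properties of Convex Functions

A function is $L$-smooth if its gradient is $L$-Lipschitz. A nonnegative $L$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)\|^2\le 2L\phi(x). \tag{1}$$
For a proper closed convex $h$, the map $\operatorname{prox}_{\eta h}$ is nonexpansive, and $x=\operatorname{prox}_{\eta h}(z)$ if and only if $(z-x)/\eta\in\partial h(x)$.

We use the following interpolation theorem [17]. Given finitely many triples $(z_j,p_j,\phi_j)$, there is a convex $L$-smooth $\phi$ with $\phi(z_j)=\phi_j$ and $\nabla\phi(z_j)=p_j$ if and only if
$$\phi_j\ge\phi_k+\langle p_k,z_j-z_k\rangle+\tfrac1{2L}\|p_j-p_k\|^2\quad\text{for all }j,k. \tag{2}$$

### B. Commonly Used Inequalities

For vectors $a,b$ and $t>0$,
$$\langle a,b\rangle\le\tfrac t4\|a\|^2+\tfrac1t\|b\|^2,\qquad \|a-b\|^2\le3\|a\|^2+\tfrac32\|b\|^2. \tag{3}$$
We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$.

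## III. Error Feedback with Random Compression

### A. Problem Formulation

A server and $n$ workers solve
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f=\operatorname{avg}_i f_i .$$
Except in Theorem 4, each $f_i$ is convex and $L_i$-smooth, $h$ is proper, closed and convex, and the solution set $\mathcal X^*$ is nonempty. Let $F^*=\inf F$, $\bar L=\operatorname{avg}_iL_i$ and $L_{\max}=\max_iL_i$. Our first result assumes quadratic growth, which is weaker than $\mu$-strong convexity:
$$F(x)-F^*\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X^*)^2\quad\text{for all }x,\qquad \mu>0. \tag{4}$$

### B. The EF21 Algorithm

EF21 [3], [4] starts from $x^0\in\operatorname{dom}h$ and arbitrary memories $g_i^0$. With $g^k=\operatorname{avg}_ig_i^k$, it iterates
$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\eta h}(x^k-\eta g^k),\\ g_i^{k+1}&=g_i^k+\mathcal C_i^k\big(\nabla f_i(x^{k+1})-g_i^k\big).\end{aligned} \tag{5}$$
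Worker $i$ uploads only the output of $\mathcal C_i^k$. We write $\mathbb E_k$ for expectation conditional on the compressors of rounds $0,\dots,k-1$. These determine $x^{k+1}$ and all $g_i^k$.

The initial state is measured by
$$\Delta=F(x^0)-F^*,\qquad G=\operatorname{avg}_i\|g_i^0-\nabla f_i(x^0)\|^2 .$$
When the solution $x^*$ is unique, we also use $\Gamma^k=\operatorname{avg}_i\|g_i^k-\nabla f_i(x^*)\|^2$.

### C. Random Compression

We assume that the compressors are independent across workers and rounds, and that for some $\alpha_i\in(0,1]$,
$$\mathbb E\,\mathcal C_i^k(u)=\alpha_iu,\qquad \mathbb E\|\mathcal C_i^k(u)-u\|^2\le(1-\alpha_i)\|u\|^2 . \tag{6}$$
Let $\alpha=\min_i\alpha_i$. The second condition is the usual contraction property. The following compressors satisfy (6).

1. The *$\alpha$-sparsifier* keeps each coordinate independently with probability $\alpha$ and sets the others to zero. Unscaled Rand-$K$ also qualifies, with $\alpha_i=K/d$.
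2. An unbiased compressor with variance at most $\omega\|u\|^2$, divided by $1+\omega$, has $\alpha_i=1/(1+\omega)$. Conversely, every compressor satisfying (6) has this form.
3. Let $\mathcal C(u)=O^T\operatorname{Top}_K(Ou)$ with a fresh uniformly random orthogonal matrix $O$. As in [18], rotation invariance and homogeneity make the mean a fixed multiple of $u$. Since $\langle\mathcal C(u),u\rangle=\|\mathcal C(u)\|^2\ge\frac Kd\|u\|^2$, (6) holds with $\alpha_i\ge K/d$.
4. A worker may use one of these compressors with probability $p_i$ and otherwise send nothing. This replaces $\alpha_i$ by $p_i\alpha_i$.

## IV. A Damped Companion of EF21

### A. Construction

Let $\tau_i^k$ be the tangent plane of $f_i$ at $x^k$. Define affine functions by
$$\ell_i^0=\tau_i^0,\qquad \ell_i^{k+1}=\ell_i^k+\alpha_i(\tau_i^{k+1}-\ell_i^k). \tag{7}$$
This resembles the damped update of [1], but acts on tangent planes. Convexity gives $\ell_i^k\le f_i$. Put
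$$\xi_i^k=g_i^k-\nabla\ell_i^k,\qquad e_i^k=\nabla f_i(x^{k+1})-\nabla\ell_i^k,\qquad u_i^k=e_i^k-\xi_i^k .$$
Thus $u_i^k$ is the input of the compressor. Write its output as $\alpha_iu_i^k+\zeta_i^k$. By (6), the vectors $\zeta_i^k$ are conditionally independent and centered. Subtracting the gradient of (7) from (5) gives
$$\xi_i^{k+1}=(1-\alpha_i)\xi_i^k+\zeta_i^k,\qquad \mathbb E_k\|\zeta_i^k\|^2\le\alpha_i(1-\alpha_i)\|u_i^k\|^2 . \tag{8}$$
The drift in (8) contains no gradient because the damping in (7) equals the compression ratio.

The gaps between the loss and its companion are
$$B_i^k=(f_i-\ell_i^k)(x^k),\qquad D_i^k=(f_i-\ell_i^k)(x^{k+1}).$$
Both are nonnegative, and $B_i^0=0$. With $v^k=(x^k-x^{k+1})/\eta$, we have
$$B_i^{k+1}=(1-\alpha_i)D_i^k,\qquad D_i^k\le B_i^k-\eta\langle e_i^k,v^k\rangle,\qquad \|e_i^k\|^2\le2L_iD_i^k . \tag{9}$$
These follow from (7), from convexity of $f_i-\ell_i^k$, and from (1), respectively. The symbols $\ell^k,\xi^k,\zeta^k,B^k,D^k$ denote averages over the workers.

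### B. Interpretation

If $h=0$ and all $\alpha_i=\alpha$, then (5) implies, with $\gamma=\eta\alpha$,
$$x^{k+2}=x^{k+1}+(1-\alpha)(x^{k+1}-x^k)-\gamma\nabla f(x^{k+1})-\eta\zeta^k . \tag{10}$$
This is the heavy-ball method with momentum $1-\alpha$, perturbed by an average of $n$ conditionally independent noises. The lag of the memory does not shrink with $n$, so an analysis that treats the lag as an error misses the speedup. The companion separates the lag from the noise.

## V. Convergence Analysis

We first state the upper bounds.

**Theorem 1.** *Assume (4) and (6), and let*
$$0<\eta\le\Big(8\bar L+\frac{500L_{\max}}{\alpha n}\Big)^{-1},\qquad N=\frac{24}\alpha+\frac{16}{\eta\mu}. \tag{11}$$
*Then for all $k\ge0$,*
$$\mathbb E[F(x^k)-F^*]\le\Big(1-\frac1N\Big)^k\Big(\frac{3\Delta}\alpha+\frac{42\eta G}{\alpha^2}\Big).$$

**Theorem 2.** *Let $h=0$, let the $f_i$ be convex quadratics, and let $f$ be $\mu$-strongly convex. Assume (6) with all $\alpha_i=\alpha$. If*
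$$0<\eta\le\min\Big\{\frac1{2\alpha\bar L},\frac{\alpha n}{20L_{\max}}\Big\},$$
*then for all $k\ge0$,*
$$\mathbb E[F(x^k)-F^*]\le\Big(1-\min\Big\{\frac\alpha6,\frac{\eta\mu}4\Big\}\Big)^k\Big[\Big(3+\frac{2\alpha}{\eta\mu}\Big)\Delta+\frac{5\eta\Gamma^0}\alpha\Big].$$

To state tightness, fix $n,\alpha,L,\mu$ and put $\kappa=L/\mu$. Let $h=0$ and let all workers use the $\alpha$-sparsifier. Denote by $\mathcal S$ the class of problems, in any dimension, in which every $f_i$ is $L$-smooth and $\mu$-strongly convex. Denote by $\mathcal Q\subset\mathcal S$ the quadratic ones. For either class $\mathcal P$, define
$$\mathcal E_T(\eta)=\sup\frac{\mathbb E\|x^T-x^*\|^2}{\|x^0-x^*\|^2+\Gamma^0/L^2},$$
where the supremum is over problems in $\mathcal P$ and initial states with nonzero denominator. Let $N(\mathcal P)$ be the infimum of all $N>1$ for which some $\eta>0$ and $C<\infty$ satisfy
$$\mathcal E_T(\eta)\le C(1-1/N)^T\quad\text{for all }T. \tag{12}$$

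**Theorem 3.** *For all $n\ge1$, $\alpha\in(0,1]$ and $\kappa\ge64$,*
$$N(\mathcal S)=\Theta\Big(\frac1\alpha+\kappa+\frac\kappa{\alpha n}\Big),\qquad N(\mathcal Q)=\Theta\Big(\frac1\alpha+\alpha\kappa+\frac\kappa{\alpha n}\Big),$$
*with absolute implied constants.*

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For all $n,T\ge1$, $\alpha\in(0,1]$ and $\eta,L>0$, there are an $L$-smooth function $f$, bounded below, and an initial state with $\Delta>0$, such that EF21 with $f_i=f$, $h=0$ and the $\alpha$-sparsifier satisfies*
$$\min_{0\le k\le T}\mathbb E\|\nabla f(x^k)\|^2\ge c_0\,\frac{L\Delta+G}{1+\alpha T}.$$

### A. Discussions

At the largest stepsize in (11),
$$N=O\Big(\frac1\alpha+\frac{\bar L}\mu+\frac{L_{\max}}{\alpha n\mu}\Big).$$
Since $L_{\max}\le n\bar L$, this is never worse in order than the bound $O(1/\alpha+\bar L/(\alpha\mu))$ that follows from [5]. With equal $L_i$ and $\alpha=1/n$, a constant-factor reduction takes $O(n+\kappa)$ rounds and $O(d+d\kappa/n)$ uploaded coordinates per worker. Gradient descent uploads $\Theta(d\kappa)$ coordinates. EF21 thus matches the order of DIANA without forming an unbiased gradient estimate.

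Theorem 2 permits stepsizes far above $2/L$. If $n\ge\kappa$ and $\alpha=\kappa^{-1/2}$, a constant-factor reduction takes $O(\sqrt\kappa)$ rounds and $O(d)$ coordinates per worker. The compression itself supplies the momentum. Theorem 3 shows that this acceleration does not extend to general strongly convex losses.

For nonconvex losses, [3, Theorem 1] bounds the average of $\mathbb E\|\nabla f(x^k)\|^2$ over $T$ rounds by $O((L\Delta+G)/(\alpha T))$. Theorem 4 matches this for $T\ge1/\alpha$, however large $n$ is.

The lower bounds concern EF21 with a constant stepsize, in the worst case over the dimension and the initial memories. They do not apply to other algorithms, such as those in [11]. The upper bounds do not cover deterministic Top-$K$. No general speedup is possible there, because identical workers with identical memories behave as one worker. We have not optimized the numerical constants.

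## VI. Proof of Theorem 1

The proof has three parts. Part I derives an energy inequality for the companion. Part II controls its distance from the true memories. Part III combines the two and applies quadratic growth.

We omit the superscript $k$ on quantities of the current round. Set $\varepsilon=\eta/(\alpha n)$ and
$$P=\operatorname{avg}_i\alpha_i^2D_i,\qquad U=\operatorname{avg}_i\alpha_i^2\|u_i\|^2,$$
$$X=\operatorname{avg}_i\alpha_i^2\|\xi_i\|^2,\qquad Y=\operatorname{avg}_i\alpha_i\|\xi_i\|^2 .$$
From (3), (9) and (11),
$$U\le6L_{\max}P+\tfrac32X,\qquad 2\eta\bar L+125\,\varepsilon L_{\max}\le\tfrac14 . \tag{13}$$
For a tuple $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, define the quadratic form
$$R(\boldsymbol\xi)=\big\|\operatorname{avg}_i(\alpha_i-\tfrac\alpha2)\xi_i\big\|^2+\big\|\tfrac\alpha2\operatorname{avg}_i\xi_i\big\|^2 .$$
Write $R=R(\boldsymbol\xi^k)$ and $r=\operatorname{avg}_i\alpha_i\xi_i$. Then
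$$\|r-\tfrac\alpha2\xi\|^2\le R,\qquad\|r\|^2\le2R,\qquad\|\xi\|^2\le4R/\alpha^2 . \tag{14}$$

### A. Part I

*1) The velocity.* Let $c=\operatorname{avg}_i\alpha_ie_i$. By the Cauchy–Schwarz inequality and (9),
$$\|c\|^2\le\bar L\operatorname{avg}_i\frac{\alpha_i^2\|e_i\|^2}{L_i}\le2\bar LP .$$
Since $v-g\in\partial h(x^{k+1})$, we have $x^{k+1}=\operatorname{prox}_{\eta h}(x^{k+1}+\eta(v-g))$. Comparing this with the definition of $x^{k+2}$ and using nonexpansiveness,
$$\|v^{k+1}\|\le\|v+g^{k+1}-g\|=\|v+c-r+\zeta\| .$$
Conditional independence and (8) give $\mathbb E_k\|\zeta\|^2\le U/(\alpha n)$. Hence
$$\tfrac\eta2\mathbb E_k\|v^{k+1}\|^2\le\tfrac\eta2\|v+c-r\|^2+\tfrac\varepsilon2U . \tag{15}$$
By (9),
$$\operatorname{avg}_i\alpha_iB_i^{k+1}\le\operatorname{avg}_i\alpha_iB_i-\eta\langle c,v\rangle-P .$$
When this is added to (15), the terms $\eta\langle c,v\rangle$ cancel. Therefore $W^k=\operatorname{avg}_i\alpha_iB_i^k+\frac\eta2\|v^k\|^2$ satisfies
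$$\mathbb E_kW^{k+1}\le W-(1-2\eta\bar L)P-\eta\langle v,r\rangle+\eta\|r\|^2+\tfrac\varepsilon2U . \tag{16}$$

*2) The model value.* Let
$$m^k=(\ell^k+h)(x^k)-F^*=F(x^k)-F^*-B^k .$$
Since $g=\nabla\ell^k+\xi$, we have
$$v-\xi\in\partial(\ell^k+h)(x^{k+1}). \tag{17}$$
The subgradient inequality at the point $x^k$ yields
$$F(x^{k+1})-F^*-D\le m-\eta\|v\|^2+\eta\langle\xi,v\rangle . \tag{18}$$
By (7), $m^{k+1}$ exceeds the left side by $\operatorname{avg}_i\alpha_iD_i\le P/\alpha$. Thus
$$m^{k+1}\le m-\eta\|v\|^2+\eta\langle\xi,v\rangle+P/\alpha . \tag{19}$$

*3) Combining.* Add $\alpha/2$ times (19) to (16). By (3) and (14),
$$-\eta\langle v,r-\tfrac\alpha2\xi\rangle+\eta\|r\|^2\le\tfrac{\alpha\eta}4\|v\|^2+\tfrac{3\eta}\alpha R .$$
Consequently,
$$\begin{aligned}\mathbb E_k\big[W^{k+1}+\tfrac\alpha2m^{k+1}\big]\le{}&W+\tfrac\alpha2m-(\tfrac12-2\eta\bar L)P\\&-\tfrac{\alpha\eta}4\|v\|^2+\tfrac{3\eta}\alpha R+\tfrac\varepsilon2U .\end{aligned} \tag{20}$$

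### B. Part II

Let $(\Lambda\boldsymbol\xi)_i=(1-\alpha_i)\xi_i$, and define
$$Q(\boldsymbol\xi)=\sum_{t\ge0}(1+\alpha)^tR(\Lambda^t\boldsymbol\xi),\qquad Q^k=Q(\boldsymbol\xi^k).$$
We use the two bounds
$$(\alpha_i-\tfrac\alpha2)^2+\tfrac{\alpha^2}4\le\alpha_i^2,\qquad\sum_{t\ge0}(1+\alpha)^t(1-\alpha_i)^{2t}\le\frac1{\alpha_i}. \tag{21}$$
The second holds because $(1+\alpha)(1-\alpha_i)\le1$. By Jensen's inequality and (21), the series converges and $R\le Q\le Y$.

The definition gives $Q(\Lambda\boldsymbol\xi^k)=(Q-R)/(1+\alpha)$. The noises are conditionally centered and independent, so all cross terms involving them vanish in expectation. By (8) and (21),
$$\begin{aligned}\mathbb E_kQ^{k+1}&\le\frac{Q-R}{1+\alpha}+\frac1{n^2}\sum_i\alpha_i\,\mathbb E_k\|\zeta_i\|^2\\&\le Q-R-\tfrac\alpha2(Q-R)+\frac Un .\end{aligned} \tag{22}$$

For a single worker, (8) and (3) give
$$\mathbb E_k\|\xi_i^{k+1}\|^2\le(1-\alpha_i)\big[(1+\tfrac{\alpha_i}2)\|\xi_i\|^2+3\alpha_i\|e_i\|^2\big]\le(1-\tfrac{\alpha_i}2)\|\xi_i\|^2+3\alpha_i\|e_i\|^2 .$$
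Multiplying by $\alpha_i$, averaging and using (9),
$$\mathbb E_kY^{k+1}\le Y-\tfrac12X+6L_{\max}P . \tag{23}$$

### C. Part III

Define
$$\Psi^k=W^k+\tfrac\alpha2m^k+\tfrac{4\eta}\alpha Q^k+16\varepsilon Y^k .$$
Since $W^k\ge\alpha B^k$,
$$\Psi^k\ge\tfrac\alpha2\big(F(x^k)-F^*\big)\ge0. \tag{24}$$

*1) Descent.* Add (20), $4\eta/\alpha$ times (22), and $16\varepsilon$ times (23). The terms in $U$ sum to $\frac92\varepsilon U\le27\varepsilon L_{\max}P+\frac{27}4\varepsilon X$. Therefore
$$\begin{aligned}\mathbb E_k\Psi^{k+1}\le{}&\Psi-(\tfrac12-2\eta\bar L-123\varepsilon L_{\max})P-\tfrac{\alpha\eta}4\|v\|^2\\&-\tfrac\eta\alpha R-2\eta(Q-R)-\tfrac54\varepsilon X .\end{aligned}$$
Using (13), $Q\ge R$ and $\alpha\le1$, we obtain
$$\mathbb E_k\Psi^{k+1}\le\Psi-Z,\qquad Z=\tfrac14P+\tfrac{\alpha\eta}4\|v\|^2+\tfrac\eta{2\alpha}R+\tfrac\eta2Q+\varepsilon X . \tag{25}$$

*2) Bounding $\Psi^{k+1}$ by $Z$.* Let $x^*$ be the solution nearest to $x^{k+1}$. Since $(\ell^k+h)(x^*)\le F^*$, (17), (3) and (4) give
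$$\begin{aligned}F(x^{k+1})-F^*&\le D+\langle v-\xi,x^{k+1}-x^*\rangle\\&\le D+\tfrac1\mu\|v-\xi\|^2+\tfrac12\big(F(x^{k+1})-F^*\big).\end{aligned}$$
We have $m^{k+1}\le F(x^{k+1})-F^*$ and $D\le P/\alpha^2$. Together with (14), this yields
$$\tfrac\alpha2m^{k+1}\le\frac P\alpha+\frac{2\alpha}\mu\|v\|^2+\frac{8R}{\alpha\mu}\le\frac P\alpha+\frac{16}{\eta\mu}Z .$$
For the other terms of $\Psi^{k+1}$, (9), (15), (22) and (23) give
$$\begin{aligned}\mathbb E_kW^{k+1}&\le P/\alpha+\tfrac{3\eta}2\big(\|v\|^2+2\bar LP+2R\big)+\tfrac\varepsilon2U,\\ \tfrac{4\eta}\alpha\mathbb E_kQ^{k+1}&\le\tfrac{4\eta}\alpha Q+4\varepsilon U,\\ 16\varepsilon\,\mathbb E_kY^{k+1}&\le16\varepsilon X/\alpha+96\varepsilon L_{\max}P .\end{aligned}$$
Summing the four bounds and applying (13),
$$\begin{aligned}\mathbb E_k\Psi^{k+1}&\le\tfrac3\alpha P+\tfrac{3\eta}2\|v\|^2+3\eta R+\tfrac{4\eta}\alpha Q+\tfrac{23\varepsilon}\alpha X+\tfrac{16}{\eta\mu}Z\\&\le\Big(\frac{23}\alpha+\frac{16}{\eta\mu}\Big)Z\le(N-1)Z .\end{aligned}$$
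With (25), this proves $\mathbb E_k\Psi^{k+1}\le(1-1/N)\Psi^k$.

*3) The initial value.* Smoothness and (11) give $D^0\le\frac{\bar L}2\eta^2\|v^0\|^2\le\frac\eta{16}\|v^0\|^2$. Hence (18) at $k=0$ and (3) imply
$$\tfrac{15}{16}\eta\|v^0\|^2\le\Delta+\tfrac\eta4\|v^0\|^2+\eta G .$$
Thus $W^0\le\Delta+\eta G$. Also $m^0=\Delta$, $Q^0\le Y^0\le G$ and $\varepsilon\le\eta/\alpha$. It follows that $\Psi^0\le\frac32\Delta+21\eta G/\alpha$. The theorem now follows from (24). ∎

## VII. Proof of Theorem 2

Translate so that $x^*=0$. Let $A_i=\nabla^2f_i$, $A=\operatorname{avg}_iA_i$, $\gamma=\eta\alpha$, and
$$\delta^k=x^{k+1}-x^k,\qquad\varphi_k=F(x^k)-F^*=\tfrac12\langle x^k,Ax^k\rangle .$$
Define
$$q^k=\langle\delta^k,\delta^k+\alpha x^k\rangle+\gamma\langle x^k,Ax^{k+1}\rangle,\qquad V^k=q^k+\tfrac{\alpha^2}2\|x^k\|^2 .$$
By (10), $\delta^{k+1}=(1-\alpha)\delta^k-\gamma Ax^{k+1}-\eta\zeta^k$. Substitute this into
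$$q^{k+1}=\langle\delta^{k+1},\delta^{k+1}+\alpha x^{k+1}+\gamma Ax^{k+1}\rangle+\gamma\langle x^{k+1},Ax^{k+1}\rangle .$$
The result is $\mathbb E_kq^{k+1}=(1-\alpha)q^k+\eta^2\mathbb E_k\|\zeta^k\|^2$. Hence
$$\mathbb E_kV^{k+1}=V^k-\alpha\big[(1-\tfrac\alpha2)\|\delta^k\|^2+\gamma\langle x^k,Ax^{k+1}\rangle\big]+\eta^2\mathbb E_k\|\zeta^k\|^2 . \tag{26}$$

Since $\gamma\|A\|\le\frac12$,
$$\gamma\langle x^k,Ax^{k+1}\rangle=\gamma(\varphi_k+\varphi_{k+1})-\tfrac\gamma2\langle\delta^k,A\delta^k\rangle,\qquad 0\le\tfrac\gamma2\langle\delta^k,A\delta^k\rangle\le\tfrac14\|\delta^k\|^2 . \tag{27}$$
Writing $V^k=\frac12\|\delta^k\|^2+\frac12\|\delta^k+\alpha x^k\|^2+\gamma\langle x^k,Ax^{k+1}\rangle$, we deduce
$$\gamma\varphi_k\le V^k\le\tfrac32\|\delta^k\|^2+\gamma(\varphi_k+\varphi_{k+1})+\tfrac{2\alpha^2}\mu\varphi_k . \tag{28}$$

Next, $\operatorname{avg}_i\|A_ix^{k+1}\|^2\le2L_{\max}\varphi_{k+1}$. Put $w_i=g_i^k-\nabla f_i(0)$, so that $u_i^k=A_ix^{k+1}-w_i$. The variance bound in (8) and the identity
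$$\|w+\alpha u\|^2+\alpha(1-\alpha)\|u\|^2=(1-\alpha)\|w\|^2+\alpha\|w+u\|^2$$
give
$$\mathbb E_k\|\zeta^k\|^2\le\tfrac\alpha n\big(4L_{\max}\varphi_{k+1}+2\Gamma^k\big),\qquad\mathbb E_k\Gamma^{k+1}\le(1-\alpha)\Gamma^k+2\alpha L_{\max}\varphi_{k+1}. \tag{29}$$

Set
$$\Phi^k=V^k+\tfrac{3\eta^2}n\Gamma^k,\qquad S^k=\tfrac14\|\delta^k\|^2+\tfrac\gamma2(\varphi_k+\varphi_{k+1})+\tfrac{\eta^2}n\Gamma^k .$$
The stepsize condition gives $10\eta^2L_{\max}/n\le\gamma/2$. Thus (26)–(29) imply
$$\mathbb E_k\Phi^{k+1}\le\Phi^k-\alpha S^k-\tfrac{\alpha\gamma}2\varphi_k,\qquad\Phi^k\le6S^k+\tfrac{2\alpha^2}\mu\varphi_k .$$
Therefore $\mathbb E_k\Phi^{k+1}\le(1-\min\{\alpha/6,\eta\mu/4\})\Phi^k$.

Finally, $\|\delta^0\|^2\le\eta^2\Gamma^0$ and $\gamma\varphi_1\le2\gamma\Delta+\frac12\|\delta^0\|^2$. By (28), $\Phi^0\le(3\gamma+2\alpha^2/\mu)\Delta+5\eta^2\Gamma^0$. The bound $\varphi_k\le\Phi^k/\gamma$ finishes the proof. ∎

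## VIII. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 at their largest stepsizes, using
$$\|x-x^*\|^2\le\tfrac2\mu(F(x)-F^*),\quad\Delta\le\tfrac L2\|x^0-x^*\|^2,\quad G\le2\Gamma^0+2L^2\|x^0-x^*\|^2 .$$
For the lower bounds, fix $\eta,N,C$ satisfying (12), and put $\gamma=\eta\alpha$. Parts I and II use quadratics and so apply to both classes. Part III applies to $\mathcal S$.

### A. Part I

Take $d=1$ and $f_i(x)=\lambda x^2/2$ with $\lambda\in\{\mu,L\}$, and let $s=\gamma\lambda$. By (10), the means $\mathbb Ex^k$ solve the linear recurrence with characteristic polynomial
$$\pi(z)=z^2-(2-\alpha-s)z+(1-\alpha). \tag{30}$$
Every real solution arises from some initial state. By (12), both roots therefore satisfy $|z_j|^2\le1-1/N$. Their product is $1-\alpha$, so $N\ge1/\alpha$.

For $\lambda=L$, both roots lie in the open unit disk, so $\pi(-1)>0$. That is,
$$\gamma L<4-2\alpha . \tag{31}$$
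For $\lambda=\mu$, the numbers $1-z_1$ and $1-z_2$ have product $s$ and sum $\alpha+s$. Both have real part at least $1/(2N)$, and one has real part at least $\alpha/2$. Whether they are real or conjugate, it follows that $s\ge\alpha/(4N)$. Hence
$$N\ge\frac1{4\eta\mu}. \tag{32}$$
Together, (31) and (32) give $N\ge\alpha\kappa/16$.

### B. Part II

We show that $N=\Omega(\kappa/(\alpha n))$. If $\alpha>1/2$, then $\kappa/(\alpha n)\le4\alpha\kappa$ and Part I suffices. Assume $\alpha\le1/2$, and use the same example with $\lambda=L$ and $s=\gamma L$.

The state $y^k=(x^k,g_1^k,\dots,g_n^k)$ obeys
$$y^{k+1}=\mathsf My^k+\sum_i\zeta_i^kb_i .$$
Here $\mathsf M$ is the linear map obtained by replacing each compressor with multiplication by $\alpha$, and $b_i$ is the unit vector of the coordinate $g_i$. The quantity $\sum_i(u_i^k)^2$ is a quadratic form $\sigma(y^k)$. The noises are mutually orthogonal, and $\mathbb E(\zeta_i^k)^2=\alpha(1-\alpha)\mathbb E(u_i^k)^2$.

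Start at $y^0=b_1$. By symmetry, $\sigma(\mathsf M^tb_i)$ does not depend on $i$. Thus
$$\mathbb E\sigma(y^k)=\sigma(\mathsf M^kb_1)+\alpha(1-\alpha)\sum_{j<k}\mathbb E\sigma(y^j)\,\sigma(\mathsf M^{k-1-j}b_1).$$
Let $J=\sum_k\mathbb E\sigma(y^k)$ and $J_0=\sum_k\sigma(\mathsf M^kb_1)>0$. The sum $J$ is finite by (12) and the identity
$$\mathbb E(g_i^{k+1})^2=(1-\alpha)\mathbb E(g_i^k)^2+\alpha L^2\mathbb E(x^{k+1})^2 .$$
Summing over $k$ gives $J=J_0+\alpha(1-\alpha)JJ_0$, so
$$\alpha(1-\alpha)J_0<1 . \tag{33}$$

To bound $J_0$ from below, let $w_k$ be the sum of the memories in $\mathsf M^kb_1$, and put $\delta_k=w_{k+1}-w_k$. Along this trajectory, $\delta_k=\alpha\sum_iu_i^k$. The Cauchy–Schwarz inequality gives
$$J_0\ge\frac1{n\alpha^2}\sum_k\delta_k^2 .$$
We have $w_0=1$, $w_1=1-\alpha-s$ and $\delta_k=(1-\alpha)\delta_{k-1}-sw_k$. Let $E_k=(1-\frac\alpha2)\delta_k^2+sw_kw_{k+1}$. Multiplying the recurrence by $\delta_k+\delta_{k-1}$ gives
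$$E_{k-1}-E_k=\tfrac\alpha2(\delta_k+\delta_{k-1})^2 .$$
By Part I, $E_k\to0$, so $E_0\le2\alpha\sum_k\delta_k^2$. On the other hand, (31) gives
$$E_0-s(1-\alpha)=(1-\tfrac\alpha2)(\alpha+s)^2-s^2\ge\alpha s(2-\alpha-\tfrac s2)\ge0 .$$
Hence $J_0\ge s(1-\alpha)/(2n\alpha^3)$. By (33),
$$\eta L<\frac{2\alpha n}{(1-\alpha)^2}\le8\alpha n .$$
Now (32) yields $N\ge\kappa/(32\alpha n)$. This completes the proof for $\mathcal Q$.

### C. Part III

We show that (12) for $\mathcal S$ forces $\eta L<128$. By (32), this gives the remaining bound $N\ge\kappa/512$. The next lemma, proved in Appendix A, transfers deterministic examples to EF21.

**Lemma 1.** *Let $\phi:\mathbb R^p\to\mathbb R$ be $L'$-smooth, let $\mu\ge0$, and put $\psi=\phi+\frac\mu2\|\cdot\|^2$. Suppose that*
$$z_{k+1}=z_k+(1-\alpha)(z_k-z_{k-1})-\gamma\nabla\psi(z_k),\qquad k\ge1. \tag{34}$$
*For $x\in(\mathbb R^p)^M$, let $\bar x$ be the average of its $M$ blocks, and set $f_i(x)=M\phi(\bar x)+\frac\mu2\|x\|^2$. Run EF21 with the $\alpha$-sparsifier, with every block of $x^0$ equal to $z_0$ and every block of every $g_i^0$ equal to $(z_0-z_1)/\eta$. Then $f_i$ is $(L'+\mu)$-smooth, and $\mathbb E\|\bar x^k-z_k\|^2\to0$ as $M\to\infty$ for each fixed $k$.*

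Suppose that $\eta L\ge128$. Following [16], we make (34) cycle through roots of unity in $\mathbb R^2=\mathbb C$.

For integers $\nu\ge3$, the numbers $a_\nu=2(2-\alpha)\sin^2(\pi/\nu)$ tend to zero. They satisfy $a_3\ge3/2$ and, by concavity of the sine, $a_{\nu+1}\ge a_\nu/2$. Since $\gamma L<4$, we can choose $\nu$ such that $a=a_\nu\in[\gamma L/16,\gamma L/8]$. Put
$$\theta=2\pi/\nu,\qquad b=\alpha\sin\theta,\qquad z_k=e^{\mathrm ik\theta}.$$
Then $a=(2-\alpha)(1-\cos\theta)$, and this sequence satisfies (34) exactly when
$$\gamma\nabla\psi(z_k)=(a-\mathrm ib)z_k . \tag{35}$$

Let $a'=a-\gamma\mu$. We seek a convex $(L-\mu)$-smooth $\phi$ with $\phi(z_k)=0$ and $\nabla\phi(z_k)=(a'-\mathrm ib)z_k/\gamma$. By rotation symmetry, (2) reduces to
$$(1-\cos j\theta)\Big[a'-\frac{a'^2+b^2}{\gamma(L-\mu)}\Big]+b\sin j\theta\ge0,\qquad1\le j<\nu . \tag{36}$$
Our choices and $\kappa\ge64$ give $a\ge8\alpha$, $0\le b\le a/8$, $3a/4\le a'\le a$ and $\gamma(L-\mu)\ge63a/8$. The bracket in (36) is therefore at least $a/2\ge4\alpha$. Meanwhile,
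$$\frac{b|\sin j\theta|}{1-\cos j\theta}\le b\cot\frac\theta2=\alpha(1+\cos\theta)\le2\alpha .$$
So (36) holds and $\phi$ exists.

The problems built from $\phi$ in Lemma 1 belong to $\mathcal S$. Every block of their solution equals the minimizer $z^*$ of $\psi$, so $\|x^T-x^*\|^2\ge M\|\bar x^T-z^*\|^2$. The denominator in $\mathcal E_T$ equals $MC'$ for a constant $C'>0$ independent of $M$ and $T$. Letting $M\to\infty$ gives
$$\mathcal E_T(\eta)\ge\|z_T-z^*\|^2/C'\quad\text{for every }T.$$
The right side does not tend to zero, which contradicts (12). ∎

## IX. Conclusions

We determined, up to absolute constants, the worst-case linear rate of EF21 under independent random sparsification and the best constant stepsize. On strongly convex losses, the cost $\kappa/\alpha$ of compression is divided by the number of workers. On quadratic losses, compression can also accelerate the method. On general smooth losses, the known stationarity bound is tight for every number of workers. The convex result rests on pairing each randomly refreshed memory with a companion damped at the same rate.

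## Appendix A: Proof of Lemma 1

Block $j$ of $\nabla f_i(x)$ is $\nabla\phi(\bar x)+\mu x_{[j]}$, where $x_{[j]}$ is block $j$ of $x$. The smoothness claim follows from $\sqrt M\|\bar x\|\le\|x\|$.

Each coordinate of $g_i^{k+1}$ equals the corresponding coordinate of either $g_i^k$ or $\nabla f_i(x^{k+1})$. By induction, all coordinates of the iterates, gradients and memories up to a fixed round are bounded by a deterministic constant independent of $M$.

Average (10) over the blocks. The result is (34) for $\bar x^k$, with an added noise term $-\eta\bar\zeta^{k-1}$. Each coordinate of $\bar\zeta^{k-1}$ is an average of $nM$ conditionally independent, centered and bounded variables, so its second moment is $O(1/M)$. We have $\bar x^0=z_0$ and $\bar x^1=z_1$, and $\nabla\psi$ is Lipschitz. Induction on $k$ proves the claim. ∎

## Appendix B: Proof of Theorem 4

We use Lemma 1 with $\mu=0$. In that construction $\|\nabla f(x)\|^2=M\|\nabla\phi(\bar x)\|^2$, while $\Delta$ and $G$ are $M$ times
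$$\Delta_\phi=\phi(z_0)-\inf\phi,\qquad G_\phi=\|(z_0-z_1)/\eta-\nabla\phi(z_0)\|^2 .$$
It suffices to find an $L$-smooth $\phi$ and a solution of (34) such that, with absolute constants,
$$\min_{k\le T}\|\nabla\phi(z_k)\|=\Omega(L),\qquad\Delta_\phi=O(L(1+\alpha T)),\qquad G_\phi=O(L^2). \tag{37}$$
The theorem then follows by taking $M$ large.

Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. On $\mathbb C\times\mathbb R$, define
$$\chi(w,t)=\frac{2\operatorname{Im}(we^{-\mathrm it})}{1+|w|^2}.$$
Then $|\chi|\le1$. All second derivatives of $\chi$ are bounded, so it is $c_1$-smooth for an absolute constant $c_1\ge1$. At the point $(e^{\mathrm it},t)$, its value is $0$ and its gradient is $(\mathrm ie^{\mathrm it},-1)$. Put $c_2=c_1+3$ and $\gamma=\eta\alpha$.

*1) Small stepsizes: $\gamma L<c_2\alpha^2$.* Take $\phi(t)=LH(T\eta L+1-t)$ and $z_k=k\eta L$ for $k\le T$. The derivative at these points is $-L$, and (34) holds. We have $G_\phi=0$ and $\Delta_\phi\le L(1+c_2\alpha T)$.

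*2) Large stepsizes: $\gamma L>c_2$.* Take $\phi(t)=Lt^2/2$. Since $s=\gamma L>4$, the polynomial (30) has a real root $\rho<-1$. Let $z_k=\rho^k$. Then $|\phi'(z_k)|\ge L$ and $\Delta_\phi=L/2$. The other root is $(1-\alpha)/\rho\le0$, so the formula for the sum of the roots gives $0<1-\rho\le\alpha+s\le2\gamma L$. Hence $0<(z_0-z_1)/\eta\le2L$ and $G_\phi\le L^2$.

*3) Intermediate stepsizes.* In the remaining case, $\theta=\sqrt{\gamma L/c_2}$ lies in $[\alpha,1]$. Put
$$a=(2-\alpha)(1-\cos\theta),\qquad b=\alpha\sin\theta,\qquad c=b+\alpha\theta .$$
Then $\theta^2/3\le a\le\theta^2$, $b\le\theta^2$ and $c\le2\alpha\theta\le2\theta^2$. Define
$$\phi(w,t)=\frac1\gamma\Big[\frac a2|w|^2-b\chi(w,t)+cH(T\theta+1-t)\Big].$$
Its smoothness constant is at most $(a+c_1b+c)/\gamma\le c_2\theta^2/\gamma=L$.

On the helix $z_k=(e^{\mathrm ik\theta},k\theta)$, $k\le T$, we have
$$\gamma\nabla\phi(z_k)=\big((a-\mathrm ib)e^{\mathrm ik\theta},-\alpha\theta\big).$$
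The first component of (34) holds by the computation in (35), and the second holds directly. Moreover,
$$\|\nabla\phi(z_k)\|\ge\frac a\gamma\ge\frac L{3c_2},\qquad\Delta_\phi\le\frac{a/2+b+c(T\theta+1)}\gamma\le\frac{4L}{c_2}(1+\alpha T).$$
Finally, $\|z_0-z_1\|/\eta\le\sqrt2\,\alpha\theta/\gamma\le\sqrt2L/c_2$ and $\|\nabla\phi(z_0)\|\le\sqrt3L/c_2$, so $G_\phi=O(L^2)$.

Thus (37) holds in all three cases. ∎
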